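# Stopping Rules for Stochastic Gradient Descent without Problem Constants

Claude

*Autonomous unpublished manuscript*

## Abstract

Aolaritei and Jordan bounded the suboptimality of convex stochastic gradient descent (SGD) uniformly over time. To evaluate their bound, one must supply a radius for the problem and a sub-Gaussian constant for the noise. We construct an anytime-valid certificate that needs no radius, no Lipschitz constant and no curvature constant. It holds for every convex objective and all predictable stepsizes. A variance bound can replace the sub-Gaussian assumption, with the same logarithmic dependence on the confidence level. For symmetric noise, the confidence level is the only input, even if the noise is heavy-tailed, state-dependent or arbitrarily ill-conditioned. The leading constant of the certificate is optimal.

We also determine when such certification is possible. Under standard moment and nondegeneracy conditions, for stepsizes decreasing to zero, a valid rule can stop almost surely on every objective with a bounded solution set if and only if $\sum_t\eta_t^2=\infty$. For objectives with growth of order $q$ and $\eta_t\asymp t^{-\gamma}$, the threshold moves to $\gamma=q/(2q-2)$. Below it, our rule stops after $O(\varepsilon^{-1/\gamma})$ iterations in expectation.

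## 1 Introduction

A stopping certificate is useful only if it can be computed. The convex certificate of Aolaritei and Jordan [1] depends on the distances from the iterates to an unknown minimizer. Its observable version replaces these distances by a known radius, and it also requires a known sub-Gaussian constant. Someone running SGD on an unconstrained problem usually has neither number. A guess that is too small voids the guarantee, and a guess that is too large delays stopping.

The radius appears hard to avoid. A convex function can slope imperceptibly towards a distant minimizer, so a run that has stopped making visible progress may still be far from optimal. This paper asks:

> *Can a run of SGD certify its accuracy when nothing quantitative is known about the problem?*

It can. The intuition is that an imperceptible slope cannot keep a random walk in place. If the steps have been large in every direction they explore, while their partial sums have stayed small, then something has been pushing the iterates back. We turn this into a pathwise inequality, which bounds the distance to a minimizer in the seminorm defined by the steps themselves. That seminorm also governs the stochastic error in the usual analysis of SGD. The unknown distance and the unknown noise scale can therefore be eliminated together.

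### 1.1 Problem formulation

Let $\mathcal X\subseteq\mathbb R^d$ be closed and convex. Let $f:\mathcal X\to\mathbb R$ be convex, with a subgradient at every point, and put $f^\star=\inf_{\mathcal X}f$. The infimum need not be attained. If it is, $x^\star$ denotes a fixed minimizer. From a deterministic $x_1\in\mathcal X$, projected SGD computes
$$y_t=x_t-\eta_tg_t,\qquad x_{t+1}=\Pi_{\mathcal X}(y_t).$$
Write $\mathcal F_t=\sigma(g_1,\dots,g_t)$ and $\xi_t=g_t-\nabla f(x_t)$, where $\nabla f(x_t)$ is an $\mathcal F_{t-1}$-measurable subgradient.

**Assumption 1.1 (Stepsizes).** Each $\eta_t$ is positive and $\mathcal F_{t-1}$-measurable.

**Assumption 1.2 (Noise).** There are known $\sigma,k\ge0$ such that, almost surely, the conditional law of $\xi_t$ has the following property. For every $v\in\mathbb R^d$ and $c\ge0$, the variable $\zeta=\langle v,\xi_t\rangle-c$ satisfies
$$\mathbb E\Big[\exp\Big(\zeta-\tfrac12k^2\zeta^2-\tfrac12\sigma^2\|v\|^2\Big)\,\Big|\,\mathcal F_{t-1}\Big]\le1 .$$

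Lemma B.1 verifies this assumption in four cases. The conditions below are imposed on $X=\langle v,\xi_t\rangle$, given $\mathcal F_{t-1}$, for all unit vectors $v$.

| Noise model | Condition | $(\sigma,k)$ |
|---|---|---|
| (a) Sub-Gaussian, as in [1] | $\mathbb Ee^{\theta X}\le e^{\theta^2\sigma^2/2}$ for all $\theta$ | $(\sigma,0)$ |
| (b) Finite variance | $\mathbb EX=0$, $\mathbb EX^2\le\sigma^2$ | $(\sigma,1)$ |
| (c) Symmetric | $X$ and $-X$ have the same law | $(0,1)$ |
| (d) Comparable moments | $\mathbb EX=0$, $\mathbb EX^2\le\kappa^2(\mathbb E\lvert X\rvert)^2$, $\kappa\ge1$ | $(0,27\kappa^2)$ |

Cases (c) and (d) involve no noise level. Case (c) includes Gaussian noise with an unknown, time-varying and possibly singular covariance.

Put $S_t=\sum_{s\le t}\eta_s$, $V_t=\sum_{s\le t}\eta_s^2$ and $\bar F_t=S_t^{-1}\sum_{s\le t}\eta_s(f(x_s)-f^\star)$. In case (a), for $\alpha<2/e$, Theorem 2.1 of [1] states that with probability at least $1-\alpha$, for all $t$,
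$$\bar F_t\le\frac1{2S_t}\Big(7\sqrt{v_t\big(\log\tfrac2\alpha+\log\log(e+v_t)\big)}+\|x_1-x^\star\|^2+\sum_{s\le t}\eta_s^2\|g_s\|^2\Big),\tag{1.1}$$
where $v_t=\max\{\sigma^2\sum_{s\le t}\eta_s^2\|x_s-x^\star\|^2,\ 2\log(2/\alpha)+2\}$. Corollary 2.2 of [1] substitutes a known radius for the distances.

### 1.2 Contributions

An *anytime-valid certificate* at level $\alpha$ is an observable sequence $(\hat x_t,U_t)$, with $U_t\in[0,\infty]$, such that
$$\mathbb P\big(\forall t:\ f(\hat x_t)-f^\star\le U_t\big)\ge1-\alpha .$$

**(i) Confidence sequences.** Theorem 2.1 gives such a certificate under Assumptions 1.1 and 1.2 alone. It leaves SGD unchanged and makes no additional oracle calls. In the setting of [1] it also yields an observable bound on $\bar F_t$. This bound is never larger than the observable bound of [1], and it remains available without a radius. Under the conditions of Proposition 2.6, it is asymptotically no larger than the *unobservable* bound (1.1).

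**(ii) Stopping rules.** For $\eta_t=\eta_0t^{-1/2}$, the expected stopping time is $O(\varepsilon^{-2}(\log\log(1/\varepsilon))^2)$ without a radius. The bound in [1] is $O(\varepsilon^{-2}\log^2(1/\varepsilon))$ with one. Under unknown growth of order $q$, and for $1/2<\gamma<q/(2q-2)$, we obtain $O(\varepsilon^{-1/\gamma})$ in place of $O(\varepsilon^{-1/(1-\gamma)})$.

**(iii) Matching impossibility results.** The condition $\sum\eta_t^2=\infty$ and the threshold $q/(2q-2)$ cannot be improved by any rule that observes the same run, even one that knows the noise law.

### 1.3 Related work

**Time-uniform and pathwise inequalities.** We use Ville's inequality and the stitching method as developed by Howard et al. [2]. Self-normalized exponential inequalities for symmetric and finite-variance increments are due to de la Peña [3] and Delyon [4]. Our pathwise step adapts the running-maximum arguments behind the Burkholder–Davis–Gundy inequalities; see Beiglböck and Siorpaes [5]. The statistic $\omega$ below is a sensitivity in the sense of Langberg and Schulman [6].

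**Accuracy certificates and parameter-free methods.** The computable optimality gaps of [7, 8] minimize an affine model over a known bounded set. Parameter-free methods [9, 10] use the observed movement of the iterates to choose stepsizes, but their error bounds still contain the unknown distance to a minimizer. Averaging over a suffix of the run is a standard way to remove logarithmic factors [11].

**Convergence diagnostics.** Tests based on successive gradients or on distance travelled are used to detect the end of the transient phase of SGD [12, 13]. The leading term of our certificate appears in the stationarity identity tested in [14]. These diagnostics are close in spirit to our test, but do not give finite-sample optimality certificates for all convex objectives.

**Closest related work.** Three papers continue [1]. Aolaritei, Lévy, Bach and Jordan [15] obtain nearly $1/t$ certificates, given the strong convexity constant, a noise bound and a bound on the initial distance. Bonnerjee and Ramdas [16] give a general construction that sharpens the observable convex bound of [1]; their recursive envelopes start from a supplied bound on the initial error. Aolaritei, Dupuis, Haddouche and Rebeschini [17] certify stationarity for momentum methods, given bounds on smoothness, initial gap and noise; their finite-variance bound is polynomial in $1/\alpha$.

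Our advance is the removal of such inputs for convex problems. When accurate constants are available, the bounds of [15, 16] may be numerically smaller than ours. We do not treat nonconvex objectives.

### 1.4 Organization and notation

**Organization.** Section 2 states the confidence sequences and their rates. Section 3 treats stopping. Section 4 proves the main theorem, and the appendices contain the remaining proofs.

**Notation.** For $\mathbf A\succeq0$, write $\|v\|_{\mathbf A}^2=v^\top\mathbf Av$. The minimum of an empty set is $\infty$. Constants $c,C$ and those in $O(\cdot)$ may depend on the instance, the dimension, the stepsize schedule and $\alpha$, but not on $t$ or $\varepsilon$. For $v>0$ and $\delta\in(0,1)$, let
$$B(v,\delta)=\tfrac32\sqrt{v\big(\log(2/\delta)+2\log(2+|\log v|)\big)} .$$
This function increases in $v$. We extend it continuously to $v\in[0,\infty]$.

## 2 Anytime-Valid Confidence Sequences

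### 2.1 Self-normalized suboptimality certificates

A *window* is a set $I=\{a,\dots,t\}$ with $a=2^j$, $j\ge1$ and $t\ge a$. Sums without limits run over $I$. Define
$$S=\sum\eta_s,\qquad V=\sum\eta_s^2,\qquad \bar x=\frac1S\sum\eta_sx_s,$$
$$\mathbf Q=\sum\eta_s^2g_sg_s^\top,\qquad \mathbf P=\sum_{s<a}\eta_s^2g_sg_s^\top,\qquad Q=\operatorname{tr}\mathbf Q,\qquad P=\operatorname{tr}\mathbf P .$$
Let $h,\omega,\chi$ be the smallest nonnegative numbers such that
$$|\langle z-x_a,v\rangle|\le h\|v\|_{\mathbf Q}\quad\text{for all }v\in\mathbb R^d\text{ and }z\in\{x_s,y_s:s\in I\},\tag{2.1}$$
$$\max_{s\in I}\eta_s|\phi(x_s)|\le\omega\sum\eta_s|\phi(x_s)|\quad\text{for all affine }\phi,\tag{2.2}$$
$$e^{-\chi}\mathbf P\preceq\mathbf Q\preceq e^{\chi}\mathbf P .\tag{2.3}$$

The main statistic is $h$, the range of the trajectory measured against its own quadratic variation. It is computed from the pseudoinverse of $\mathbf Q$. The number $\omega$ measures the influence of a single iterate, and is computable by linear programming. The number $\chi$ enters only through a logarithm. All three are unchanged by an invertible linear change of coordinates applied to the data.

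Fix $\alpha\in(0,1)$ and set
$$K^2=\max\Big\{1,\ k^2+\frac{\sigma^2V}{\lambda_{\min}(\mathbf Q)}\Big\},\qquad \ell=\log\frac{8j(j+1)}\alpha+2\log\big(2+4\chi+6|\log h|\big),$$
$$\vartheta=\sqrt\ell\,\big(20Kh+6k\sqrt\omega\big).$$
The fraction in $K^2$ is read as zero when $\sigma=0$. A window is *accepted* if $Q>0$, the numbers $h,\chi,K$ are finite, and $\vartheta\le1$.

**Theorem 2.1 (Observable suboptimality bound without a radius).** Under Assumptions 1.1 and 1.2, there is an event of probability at least $1-\alpha$ on which every accepted window satisfies
$$f(\bar x)-f^\star\le\Big(\frac12+\vartheta\Big)\frac{\sum\eta_s^2\|g_s\|^2}{\sum\eta_s}.\tag{2.4}$$
If $k=0$, the same bound holds for $S^{-1}\sum\eta_s(f(x_s)-f^\star)$. If a minimizer exists, then also
$$\|x_a-x^\star\|_{\mathbf Q}\le8hQ.\tag{2.5}$$

Let $U_t$ be the smallest right side of (2.4) over accepted windows ending at $t$, and let $\hat x_t$ be the corresponding average. If there is no such window, put $U_t=\infty$ and $\hat x_t=x_t$. Then $(\hat x_t,U_t)$ is an anytime-valid certificate.

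**Remark 2.2 (The simplest case).** Take $\mathcal X=\mathbb R^d$, a constant stepsize $\eta$ and symmetric noise. By Lemma B.2, every window with $42h\sqrt\ell\le1$ is accepted, and (2.4) gives
$$f(\bar x)-f^\star\le\Big(\frac12+42h\sqrt\ell\Big)\frac\eta{|I|}\sum\|g_s\|^2 .$$
Apart from $\alpha$, everything on the right is read from the run, and no condition number appears. The price is a minimum window length: summing $\eta_s^2g_s^\top\mathbf Q^+g_s\le4h^2$ gives $\operatorname{rank}\mathbf Q\le4h^2|I|$. ♣

**Remark 2.3 (The constant $1/2$ is optimal).** Let $n\ge4$ be even, and define on $\mathbb R^2$
$$f(y,z)=\max\Big\{|z|-\frac yn,\ \ y-\frac12-\frac1{2n},\ \ \frac12+\frac{y-2}{\sqrt n}\Big\}.$$
Run SGD without noise, with $\eta=1$, from $(0,1/2)$. It cycles through the points $(i/n,(-1)^i/2)$, $0\le i\le n$. The first piece is active for $i<n$, and the second for $i=n$.

For a large fixed $a$, we have $h^2=O(1/t)$, $\omega=O(1/t)$, $K=O(1)$ and $\ell=O(\log\log t)$. Hence $\vartheta\to0$. Also $Q/S\le1+n^{-2}$, whereas
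$$f(\bar x)-f^\star\ge f(\bar x)-f(-\sqrt n,0)\ge\tfrac12-3/\sqrt n .$$
So no smaller constant can replace $1/2$ in (2.4). ♣

### 2.2 The full weighted average

Inequality (2.5) supplies the distances missing from (1.1). Consider case (a) with $\sigma>0$, and suppose that a minimizer exists. Let $R\in(0,\infty]$ be any known bound on $\sup_{x\in\mathcal X}\|x-x^\star\|$; the value $R=\infty$ is allowed. Define
$$R_t=\min\Big\{\|x_a-x_1\|+\frac{8hQ}{\sqrt{\lambda_{\min}(\mathbf Q)}}\Big\},\qquad D_{s,t}=\min\{R,\ R_t+\|x_s-x_1\|\},$$
where the first minimum is over accepted windows ending by time $t$.

**Corollary 2.4 (Observable bound on $\bar F_t$).** On the event of Theorem 2.1, for all $t$,
$$\bar F_t\le U_t^{\rm full}:=\frac1{2S_t}\Big(2B\Big(\sigma^2\sum_{s\le t}\eta_s^2D_{s,t}^2,\frac\alpha2\Big)+D_{1,t}^2+\sum_{s\le t}\eta_s^2\|g_s\|^2\Big).$$
For $\alpha<2/e$, inequality (1.1) holds on this event with $6$ in place of $7$. Moreover, on every trajectory, $U_t^{\rm full}$ is at most the bound of [1, Corollary 2.2].

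### 2.3 Rates under common stepsize choices

Further assumptions are needed to show that windows are eventually accepted. The certificate does not use them.

**Assumption 2.5 (Regularity).** The stepsizes are deterministic and nonincreasing. There are $M,\nu>0$ and a nonzero subspace $\mathcal L$ such that, almost surely, $g_t\in\mathcal L$ and
$$\mathbb E[g_t|\mathcal F_{t-1}]=\nabla f(x_t),\qquad\mathbb E[\|g_t\|^4|\mathcal F_{t-1}]\le M^4,\qquad\mathbb E[\langle v,g_t\rangle^2|\mathcal F_{t-1}]\ge\nu^2\|v\|^2\quad(v\in\mathcal L).$$
The restriction of $f$ to $\mathcal X\cap(x_1+\mathcal L)$ has a nonempty bounded set of minimizers. If $\sigma>0$, we require $\mathcal L=\mathbb R^d$. If $\mathcal X\ne\mathbb R^d$, we require $\mathcal L=\mathbb R^d$ and $k=0$.

The unknown subspace allows redundant parameters, along which the full solution set is unbounded.

**Proposition 2.6 (Stepsizes that are not square summable).** Suppose that Assumption 2.5 holds and $\sum_t\eta_t^2=\infty$. Put $\Lambda_t=\sum_{s\le t}\eta_s^2\|g_s\|^2/(2S_t)$. Almost surely,
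$$\limsup_{t\to\infty}U_t/\Lambda_t\le1\qquad\text{and}\qquad\Lambda_t=O(V_t/S_t).$$
In the setting of Corollary 2.4, $U_t^{\rm full}/\Lambda_t\to1$ almost surely, even when $R=\infty$.

The right side of (1.1) is at least $\Lambda_t$. So, asymptotically, nothing is lost by not knowing the distances in (1.1).

For $q\ge2$, say that $f$ has *growth of order $q$* if the restriction in Assumption 2.5 has a minimizer $x^\circ$ with $f(x)-f(x^\circ)\ge c\|x-x^\circ\|^q$ for all $x$ near $x^\circ$ in its domain.

**Proposition 2.7 (Polynomial stepsizes).** Suppose that Assumption 2.5 holds, that $\sup_t\mathbb E\|g_t\|^p<\infty$ for every $p$, and that $\eta_t=\eta_0t^{-\gamma}$. There is $C$ such that $\mathbb P(U_t>Cb_t)=O(t^{-p})$ for every $p$, where:

1. $b_t=t^{-\gamma}$ if $0<\gamma<1/2$;
2. $b_t=t^{-1/2}\log\log t$ if $\gamma=1/2$;
3. $b_t=t^{-\gamma}$ if $f$ has growth of order $q$ and $1/2\le\gamma<q/(2q-2)$.

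In particular, $U_t=O(b_t)$ almost surely.

The moment conditions follow from sub-Gaussian noise and bounded gradients, which are assumed for the expected stopping-time bound of [1]. These rates do not contradict the $1/S_t$ barrier of [1, Remark 2.3], because $\hat x_t$ discards the early iterates.

## 3 Anytime-Valid Stopping Rules

Given $\varepsilon>0$, stop at $\tau_\varepsilon=\min\{t:U_t\le\varepsilon\}$ and return $\hat x_{\tau_\varepsilon}$.

**Theorem 3.1 (Certified stopping).** Under Assumptions 1.1 and 1.2,
$$\mathbb P\big(\tau_\varepsilon<\infty,\ f(\hat x_{\tau_\varepsilon})-f^\star>\varepsilon\big)\le\alpha.\tag{3.1}$$
If also Assumption 2.5 holds, $\eta_t\to0$ and $\sum_t\eta_t^2=\infty$, then $\tau_\varepsilon<\infty$ almost surely.

### 3.1 Stopping-time complexity

**Theorem 3.2 (Expected stopping time).** As $\varepsilon\to0$, we have $\mathbb E\tau_\varepsilon=O(\varepsilon^{-1/\gamma})$ in cases 1 and 3 of Proposition 2.7. In case 2,
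$$\mathbb E\tau_\varepsilon=O\big(\varepsilon^{-2}(\log\log(1/\varepsilon))^2\big).$$

### 3.2 When no rule can stop

Take $\mathcal X=\mathbb R^d$, $x_1=0$, deterministic stepsizes and independent $N(0,\mathbf I)$ noise. A *rule* is a stopping time $\tau$ of the SGD run together with an $\mathcal F_\tau$-measurable output. Call it *valid* if it satisfies (3.1) for every Lipschitz convex objective with a unique minimizer, and every choice of subgradients.

**Theorem 3.3 (Necessity of the conditions).** Fix a valid rule and $\delta>0$.

1. If $f$ is Lipschitz and convex with an unbounded solution set, then $\mathbb P_f(\tau<\infty)\le\alpha$.
2. If $\sum_t\eta_t^2<\infty$, there is a Lipschitz convex $f$ with a nonempty bounded solution set such that $\mathbb P_f(\tau<\infty)\le\alpha+\delta$.
3. If $\eta_t=\eta_0t^{-\gamma}$, $q>2$ and $q/(2q-2)<\gamma\le1$, the objective in part 2 can be chosen to have growth of order $q$.

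For nonincreasing stepsizes, the instances in parts 2 and 3 satisfy Assumption 2.5. Together with Theorems 3.1 and 3.2, this proves the two thresholds stated in the abstract. The boundary case $\gamma=q/(2q-2)$ is not decided here.

**Remark 3.4 (Some restriction on the noise is necessary).** A rule that is valid for all sub-Gaussian oracles with an *unknown* constant cannot stop reliably. The argument is that of Bahadur and Savage [18].

Let $f$ be $G$-Lipschitz, with Gaussian noise. With probability $p$, add a subgradient of $(G+1)\|x-u\|/p$ to its oracle. The result is an unbiased sub-Gaussian oracle for $f+(G+1)\|\cdot-u\|$, whose suboptimality at $x$ is at least $\|x-u\|$. The two oracles agree for $T$ steps with probability at least $1-Tp$. Letting $p\to0$, then $\|u\|\to\infty$, then $T\to\infty$ gives $\mathbb P_f(\tau<\infty)\le\alpha$. ♣

## 4 Proof of Theorem 2.1

Fix a deterministic comparator $u\in\mathcal X$, and write
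$$F_s=f(x_s)-f(u),\qquad Z_s=\|x_s-u\|^2,\qquad\tilde Z_s=\|y_s-u\|^2,\qquad Y_s=\eta_s\langle g_s,x_s-u\rangle.$$
Projection gives $Z_{s+1}\le\tilde Z_s$. Expanding the square gives
$$\Delta_s:=\tilde Z_s-Z_s=-2Y_s+\eta_s^2\|g_s\|^2.\tag{4.1}$$

### Step 1: A pathwise inequality

For a window starting at $a$, define
$$\hat Z_s=\max\{Z_a,\tilde Z_a,\dots,\tilde Z_{s-1}\},\qquad w_s=\hat Z_s-Z_s,\qquad N=-\sum w_sY_s,$$
$$b=\|x_a-u\|_{\mathbf Q},\qquad\beta=b+hQ.$$
The weights $w_s$ are nonnegative and predictable, and $w_a=0$.

**Lemma 4.1.** If $Q>0$ and $h,K$ are finite, then
$$\max_{s\in I}w_s\le4h\beta,\qquad\sum Y_s\le\frac Q2+hb,\qquad\sum\big(\sigma^2\eta_s^2Z_s+k^2Y_s^2\big)\le K^2\beta^2,\tag{4.2}$$
and
$$(4-20h^2)\beta^2\le24hQ\beta+4N.\tag{4.3}$$

*Proof.* Let $z\in\{x_s,y_s:s\in I\}$. Taking $v=z-x_a$ in (2.1) gives $\|z-x_a\|\le h\sqrt Q$. Taking $v=x_a-u$ then gives
$$-2hb\le\|z-u\|^2-Z_a\le2hb+h^2Q\le2h\beta.\tag{4.4}$$
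This proves $w_s\le4h\beta$. Summing (4.1) gives $2\sum Y_s\le Z_a-\tilde Z_t+Q\le2hb+Q$.

Splitting $x_s-u$ at $x_a$ and applying Minkowski's inequality gives $(\sum Y_s^2)^{1/2}\le b+hQ=\beta$. If $\sigma>0$, then $\lambda=\lambda_{\min}(\mathbf Q)$ lies in $(0,Q]$, so $\sqrt{Z_s}\le b/\sqrt\lambda+h\sqrt Q\le\beta/\sqrt\lambda$. This proves (4.2).

The positive and negative parts of $w_s-\Delta_s=\hat Z_s-\tilde Z_s$ are $\hat Z_{s+1}-\tilde Z_s$ and $\hat Z_{s+1}-\hat Z_s$. Hence
$$w_s^2-2w_s\Delta_s+\Delta_s^2=(\hat Z_{s+1}-\tilde Z_s)^2+(\hat Z_{s+1}-\hat Z_s)^2.$$
We have $0\le\hat Z_{s+1}-\tilde Z_s\le w_{s+1}$, and $\hat Z$ is nondecreasing. Summing, and then using (4.1) and (4.4), we get
$$\sum\Delta_s^2\le(\hat Z_{t+1}-\tilde Z_t)^2+(\hat Z_{t+1}-Z_a)^2+2\sum w_s\Delta_s\le20h^2\beta^2+8hQ\beta+4N.$$

For a lower bound, write $\Delta_s=-2\eta_s\langle g_s,x_a-u+e_s\rangle$, where $e_s=(x_s+y_s)/2-x_a$. Since $\|e_s\|\le h\sqrt Q$, Cauchy–Schwarz gives
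$$\sum\Delta_s^2\ge4b^2-8bhQ\ge4\beta^2-16hQ\beta.$$
The last two displays imply (4.3). ∎

### Step 2: Two time-uniform bounds

**Lemma 4.2 (Stitching).** Suppose that for each $\theta>0$ the process $(e^{A_t(\theta)})_{t\ge a-1}$ is a supermartingale with initial value $1$. With probability at least $1-\delta$, the following holds for all $t$, all $x\in\mathbb R$ and all $v>0$: if $A_t(\theta)\ge\theta x-\theta^2v/2$ for every $\theta>0$, then $x\le B(v,\delta)$.

*Proof.* For $i\in\mathbb Z$, put $\ell_i=\log(2/\delta)+2\log(|i|+3/2)$ and $\theta_i=\sqrt{2\ell_ie^{-i}}$. Then $\sum_ie^{-\ell_i}\le\delta$. By Ville's inequality, with probability at least $1-\delta$ we have $A_t(\theta_i)\le\ell_i$ for all $i$ and $t$. Choosing $i$ nearest to $\log v$ gives
$$x\le\frac{\ell_i}{\theta_i}+\frac{\theta_iv}2\le\sqrt{2v\ell_i}\,\cosh(1/4)\le B(v,\delta).\qquad∎$$

Let $\theta_s\ge0$ and $m_s$ be predictable, with $0\le m_s\le\eta_sF_s$ whenever $F_s\ge0$. Set $\theta_s=m_s=0$ whenever $F_s<0$. Then the exponential of
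$$\sum_{s=a}^t\Big(\theta_s(m_s-Y_s)-\frac{\theta_s^2}2\big(\sigma^2\eta_s^2Z_s+k^2(m_s-Y_s)^2\big)\Big)\tag{4.5}$$
is a supermartingale. To see this, apply Assumption 1.2 with
$$v=-\theta_s\eta_s(x_s-u),\qquad c=\theta_s\big(\eta_s\langle\nabla f(x_s),x_s-u\rangle-m_s\big).$$
Convexity gives $c\ge0$, and $\zeta=\theta_s(m_s-Y_s)$.

Put $\beta_0=\|x_a-u\|_{\mathbf P}+P$, which is $\mathcal F_{a-1}$-measurable. We use two families of the form (4.5), indexed by $\theta>0$.

* **First family:** $\theta_s=\theta w_s/(4\beta_0^2)$ and $m_s=0$.
* **Second family:** $\theta_s=\theta/P$, and $m_s$ maximizes $m-\theta_sk^2m^2$ over $[0,\eta_sF_s]$.

If $P=0$, no window starting at $a$ is accepted, and we set both processes to zero.

Apply Lemma 4.2 to both families for every $a=2^j$, with $\delta_j=\alpha/(4j(j+1))$. The resulting event $\mathcal E(u)$ has probability at least $1-\alpha/2$.

In Steps 3 and 4 we work on $\mathcal E(u)$, with an accepted window in which every $F_s\ge0$. Put $\epsilon=Kh\sqrt\ell$, so that $0<h\le Kh\le\epsilon\le1/20$.

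### Step 3: Locating the comparator

By (4.2), Lemma 4.2 applies to the first family with
$$x=\frac N{4\beta_0^2},\qquad v=h^2K^2(\beta/\beta_0)^4.$$
By (2.3), $he^{-\chi}\le\beta/\beta_0\le e^\chi$. Therefore $|\log v|\le4\chi+6|\log h|$, a bound that does not involve $u$. It follows that $B(v,\delta_j)\le\frac32\sqrt{v\ell}$, and so $N\le6\epsilon\beta^2$.

Substituting in (4.3) gives $(4-20h^2-24\epsilon)\beta\le24hQ$. The coefficient on the left is at least $2.75$. Hence
$$\beta\le9hQ,\qquad b\le8hQ.\tag{4.6}$$

### Step 4: From the distance bound to suboptimality

Let $m'_s\in[0,\eta_sF_s]$ be arbitrary numbers, which may depend on the whole window. In the second family, use $(m_s-Y_s)^2\le2m_s^2+2Y_s^2$, then the maximizing property of $m_s$, and then (4.2). This gives, for every $\theta>0$,
$$A_t(\theta)\ge\frac\theta P\sum(m'_s-Y_s)-\frac{\theta^2}{2P^2}\Big(2K^2\beta^2+2k^2\sum m_s'^2\Big).$$

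Suppose that $k=0$ or that $\sum m_s'^2\le8\omega Q^2$. By (4.6), we may apply Lemma 4.2 with
$$v=(162K^2h^2+16k^2\omega)\,Q^2/P^2.$$
The factor in parentheses lies in $[h^2,1]$, so $|\log v|\le2\chi+2|\log h|$. Also $hb\le8h^2Q\le0.4\epsilon Q$. Using (4.2), we conclude that
$$\sum m'_s\le\frac Q2+0.4\epsilon Q+\frac32\sqrt\ell\,\big(\sqrt{162}\,Kh+4k\sqrt\omega\big)Q\le\Big(\frac12+\vartheta\Big)Q.\tag{4.7}$$

If $k=0$, take $m'_s=\eta_sF_s$. This bounds $S^{-1}\sum\eta_sF_s$, and by convexity also $f(\bar x)-f(u)$.

If $k>0$, we may assume $f(\bar x)>f(u)$. Let $\phi$ be an affine minorant of $f-f(u)$ that is exact at $\bar x$, and put $T=\sum\eta_s\phi(x_s)_+$. Since $\sum\eta_s\phi(x_s)=S(f(\bar x)-f(u))>0$, we have
$$S\big(f(\bar x)-f(u)\big)\le T,\qquad\sum\eta_s|\phi(x_s)|\le2T.$$
Take $m'_s=\eta_s\phi(x_s)_+\min\{1,2Q/T\}$, which lies in $[0,\eta_sF_s]$. Then $\sum m'_s=\min\{T,2Q\}$. By (2.2), $\max_sm'_s\le2\omega\sum m'_s$, so $\sum m_s'^2\le8\omega Q^2$.

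Now (4.7) gives $\min\{T,2Q\}\le(\frac12+\vartheta)Q<2Q$. Hence $T\le(\frac12+\vartheta)Q$, which is (2.4) with $f(u)$ in place of $f^\star$.

### Step 5: Choosing the comparator

If a minimizer exists, take $u=x^\star$. Every $F_s$ is then nonnegative, so all the claims hold on $\mathcal E(x^\star)$.

Otherwise, choose $u_n$ with $f(u_n)\to f^\star$. The event that $\mathcal E(u_n)$ occurs infinitely often has probability at least $1-\alpha/2$. In any given window, $f(x_s)\ge f(u_n)$ for all $s$ once $n$ is large. Letting $n\to\infty$ in Step 4 proves the claims.

The remaining error probability $\alpha/2$ is reserved for Corollary 2.4. In that setting, we intersect $\mathcal E(x^\star)$ with the event constructed in Appendix A.1. ∎

## References

[1] L. Aolaritei and M. I. Jordan. Stopping rules for stochastic gradient descent via anytime-valid confidence sequences. arXiv:2512.13123.

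[2] S. R. Howard, A. Ramdas, J. McAuliffe and J. Sekhon. Time-uniform, nonparametric, nonasymptotic confidence sequences. *Annals of Statistics*, 2021.

[3] V. H. de la Peña. A general class of exponential inequalities for martingales and ratios. *Annals of Probability*, 1999.

[4] B. Delyon. Exponential inequalities for sums of weakly dependent variables. *Electronic Journal of Probability*, 2009.

[5] M. Beiglböck and P. Siorpaes. Pathwise versions of the Burkholder–Davis–Gundy inequality. *Bernoulli*, 2015.

[6] M. Langberg and L. J. Schulman. Universal ε-approximators for integrals. *SODA*, 2010.

[7] G. Lan, A. Nemirovski and A. Shapiro. Validation analysis of mirror descent stochastic approximation method. *Mathematical Programming*, 2012.

[8] B. Grimmer and A. L. Wang. Implicit primal-dual guarantees in unconstrained first-order minimization. arXiv:2607.20875.

[9] Y. Carmon and O. Hinder. Making SGD parameter-free. *COLT*, 2022.

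[10] M. Ivgi, O. Hinder and Y. Carmon. DoG is SGD's best friend: a parameter-free dynamic step size schedule. *ICML*, 2023.

[11] A. Rakhlin, O. Shamir and K. Sridharan. Making gradient descent optimal for strongly convex stochastic optimization. *ICML*, 2012.

[12] J. Chee and P. Toulis. Convergence diagnostics for stochastic gradient descent with constant step size. arXiv:1710.06382.

[13] S. Pesme, A. Dieuleveut and N. Flammarion. On convergence-diagnostic based step sizes for stochastic gradient descent. *ICML*, 2020.

[14] H. Lang, P. Zhang and L. Xiao. Using statistics to automate stochastic optimization. arXiv:1909.09785.

[15] L. Aolaritei, L. Lévy, F. Bach and M. I. Jordan. Beyond optimal rates in stochastic optimization: trajectory-adaptive stopping rules. arXiv:2608.25551.

[16] S. Bonnerjee and A. Ramdas. A general recipe for data-adaptive anytime-valid envelopes for iterative algorithms. arXiv:2610.23570.

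[17] L. Aolaritei, B. Dupuis, M. Haddouche and P. Rebeschini. Trajectory-adaptive stopping rules for Muon and its variants. arXiv:2612.39558.

[18] R. R. Bahadur and L. J. Savage. The nonexistence of certain statistical procedures in nonparametric problems. *Annals of Mathematical Statistics*, 1956.

[19] P. Hall and C. C. Heyde. *Martingale Limit Theory and Its Application*. Academic Press, 1980.

## A Additional proofs

In A.2 and A.3 we restrict the problem to $x_1+\mathcal L$. This leaves the test statistics unchanged, so we may take $\mathcal L=\mathbb R^d$. We use the notation of Section 4 with $u$ a minimizer, and put $\rho_s=\|x_s-u\|$. Because the solution set is bounded, convexity gives $f(x)-f(u)\ge c\|x-u\|$ outside a ball.

### A.1 Proof of Corollary 2.4

Use (4.5) with $u=x^\star$, $a=1$, $\theta_s=\theta$ and $m_s=\eta_sF_s$. Apply Lemma 4.2 with $\delta=\alpha/2$, and sum (4.1). With probability at least $1-\alpha/2$, for all $t$,
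$$2S_t\bar F_t\le2B\Big(\sigma^2\sum_{s\le t}\eta_s^2Z_s,\frac\alpha2\Big)+Z_1+\sum_{s\le t}\eta_s^2\|g_s\|^2.$$
By (2.5), $Z_s\le D_{s,t}^2$. Monotonicity of $B$ proves the first claim.

For $v\ge4$ we have $2+\log v\le3\log(e+v)$. Since $\log(2/\alpha)>1$ and $\log18<3$, it follows that
$$2B(v,\alpha/2)\le6\sqrt{v\big(\log(2/\alpha)+\log\log(e+v)\big)}.$$
Both comparisons follow, because $v_t\ge4$ and $D_{s,t}\le R$. ∎

### A.2 Proof of Proposition 2.6

*Range of the iterates.* By (4.1),
$$\mathbb E[\tilde Z_s^2|\mathcal F_{s-1}]\le Z_s^2+\eta_s^2\big(10M^2Z_s+2\eta_1^2M^4-4Z_sF_s/\eta_1\big)\le Z_s^2+C\eta_s^2.$$
The last step holds because $F_s$ is large whenever $Z_s$ is large. Since $Z_s\le\tilde Z_{s-1}$, the process
$$\frac{\tilde Z_t^2}{(1+V_t)^{3/2}}+C\sum_{s>t}\frac{\eta_s^2}{(1+V_s)^{3/2}}$$
is a finite nonnegative supermartingale. It is therefore almost surely bounded, and $\max_{s\le t}\tilde Z_s=O(V_t^{3/4})$.

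*Regularity.* Let $H_s$ be martingale differences bounded in $L^2$, and let $0\le c_s\le\eta_s^2$ be deterministic. Then $\sum_sc_s^2/V_s^2<\infty$. Martingale convergence and Kronecker's lemma give $\sum_{s\le t}c_sH_s=o(V_t)$ almost surely.

Apply this to the centered entries of $g_sg_s^\top$ and $g_sg_s^\top/\|g_s\|$. By (B.1), almost surely, for each fixed $a$ the window $\{a,\dots,t\}$ is regular in the sense of (B.2) for all large $t$. The same argument shows that $\mathbf P\succ0$ for all large $a$.

*Conclusion.* Fix such an $a$. As $t\to\infty$, we have $\chi=O(\log V_t)$. Lemma B.3, with $r=O(V_t^{3/8})$, gives $h\to0$. Also $h\ge\max_{s\in I}\eta_s\|g_s\|/(2\sqrt Q)$, so $|\log h|=O(\log V_t)$. Lemma B.3 now gives
$$\vartheta=O\big(V_t^{-1/8}\sqrt{\log\log V_t}\big)\to0.$$
Since $Q\asymp V_t$ and $S_t\to\infty$, the first $a-1$ steps are negligible, and $Q/(2S)\sim\Lambda_t$. This proves the claims about $U_t$ and $\Lambda_t$.

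Finally, $R_t$ is nonincreasing and eventually finite, so $\max_{s\le t}D_{s,t}^2=O(V_t^{3/4})$. The first two terms in the numerator of $U_t^{\rm full}$ are therefore $o(V_t)$. ∎

### A.3 Proof of Proposition 2.7

Let $a=2n$ be a large power of two. We first show that the iterates stay in a small ball from time $a$ to time $n^2$.

*Choice of scale.* In cases 1 and 2, choose constants $D_0,c>0$ such that $F_s\ge c\rho_s$ whenever $\rho_s\ge D_0$, and set $\mu(D)=c$.

In case 3, the condition $\gamma<q/(2q-2)$ allows us to choose $\psi>\gamma-1/2$ with
$$q\psi<\gamma,\qquad(q-2)\psi<1-\gamma.$$
Set $D_0=n^{-\psi}$ and $\mu(D)=c\min\{1,D^{q-1}\}$, with $c$ small.

In all cases, convexity gives $F_s\ge\mu(D)\rho_s$ whenever $\rho_s\ge D\ge D_0$.

*A good event.* For martingale differences $H_s$ and $p\ge2$, Burkholder's inequality [19, Theorem 2.10] and Minkowski's inequality give
$$\Big\|\sum_sH_s\Big\|_{L^p}\le C_p\Big(\sum_s\|H_s\|_{L^p}^2\Big)^{1/2}.$$
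Fix a small $\iota>0$ and put $L=n^\iota$. Let $e_s=(x_s-u)/\rho_s$, with $e_s=0$ if $\rho_s=0$. By Markov's inequality and a union bound, the following statements hold outside an event whose probability is $O(n^{-p})$ for every $p$.

* For all $s\le n^2$, $\|g_s\|\le L$.
* For all $i\le i'\le n^2$, $\big|\sum_{s=i}^{i'}\eta_s\langle\xi_s,e_s\rangle\big|\le L\big(\sum_{s=i}^{i'}\eta_s^2\big)^{1/2}$.
* Every window $\{a,\dots,t\}$ with $2a\le t\le n^2$ is regular, and $\mathbf P\succeq cn\eta_n^2\mathbf I$.

For the third statement, each centered sum in (B.2) has $L^p$ norm $O(\eta_a\sqrt V)=O(V/\sqrt n)$. The same estimate on $\{n,\dots,a-1\}$ gives the bound on $\mathbf P$. The rest of the proof is deterministic.

*A crude bound.* If $\rho_s>0$, concavity of the square root gives
$$\rho_{s+1}\le\rho_s-\frac{\eta_sF_s}{\rho_s}-\eta_s\langle\xi_s,e_s\rangle+\frac{\eta_s^2L^2}{2\rho_s}.\tag{A.1}$$
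We always have $\rho_{s+1}\le\rho_s+\eta_sL$. Sum (A.1) over the maximal stretch just before time $n$ on which $\rho_s\ge\sqrt{V_n}$. This gives $\rho_n\le D_1:=CL^2\sqrt{V_n}$.

*Confinement.* For small $\iota$ and large $n$, every $D\in[D_0,D_1]$ satisfies
$$\eta_nL\le D,\qquad\eta_nL^2\le D\mu(D),\qquad24D/\mu(D)\le n^{1-\iota}\eta_{2n}.$$
This follows from the choice of $\psi$ and from $(1/2-\gamma)_+<1-\gamma$.

Consider a stretch $i\le s<i'$ within $[n,n^2]$ on which $\rho_s\ge D$. Let $\Sigma$ be the sum of its stepsizes. By (A.1),
$$\rho_{i'}\le\rho_i-\tfrac12\mu(D)\Sigma+L\sqrt{\eta_n\Sigma}\le\rho_i-\tfrac14\mu(D)\Sigma+D.\tag{A.2}$$

Suppose that $\rho_{i_0}\le6D$, where $i_0\ge n$ and $i_1=i_0+\lceil n^{1-\iota}\rceil\le2n$. We claim that $\rho_{i'}\le3D$ for all $i'\in[i_1,n^2]$. If $\rho_s\ge D$ throughout $[i_0,i')$, then (A.2) gives $\rho_{i'}\le D$. Otherwise, apply (A.2) to the stretch that follows the last visit below $D$. That stretch starts at distance at most $2D$, which proves the claim.

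Apply the claim successively with $D=2^mD_0,\dots,2D_0,D_0$, where $m\ge0$ is the least integer with $6\cdot2^mD_0\ge\rho_n$. Since $m=O(\log n)$, this takes fewer than $n$ steps. Hence $\rho_s\le3D_0$ for $a\le s\le n^2$.

*Acceptance.* For $2a\le t\le n^2$, the window has $r\le7D_0$ in Lemma B.3. It also has $\chi=O(\log n)$, and $|\log h|=O(\log n)$ because $h\ge1/(2\sqrt t)$. Therefore
$$\vartheta^2\le CD_0^2\,\frac{\log\log n}V,\qquad Q\le2M^2V.$$

In cases 1 and 3, given $t$, choose $a\in(t/4,t/2]$. Then $V\asymp t^{1-2\gamma}$, so $\vartheta\to0$. Thus $U_t\le3M^2V/S=O(t^{-\gamma})$.

In case 2, let $a$ be the largest power of two below $t/(\log t)^A$. Then $V\sim A\eta_0^2\log\log t$, and a sufficiently large constant $A$ gives $\vartheta\le1$. Since $S\asymp\sqrt t$, we obtain $U_t=O(t^{-1/2}\log\log t)$.

The almost sure statement follows from the Borel–Cantelli lemma. ∎

### A.4 Proofs of Theorems 3.1 and 3.2

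On the event of Theorem 2.1, $f(\hat x_t)-f^\star\le U_t$ for all $t$. This gives (3.1). If $\eta_t\to0$ and $V_t\to\infty$, then $V_t/S_t\to0$. Proposition 2.6 then gives $U_t\to0$ almost surely.

For Theorem 3.2, let $t_\varepsilon\ge3$ be the first time from which $Cb_t\le\varepsilon$ always holds. Proposition 2.7 gives
$$\mathbb E\tau_\varepsilon\le t_\varepsilon+\sum_{t\ge t_\varepsilon}\mathbb P(U_t>Cb_t)=t_\varepsilon+O(1).$$
Inverting $b_t$ completes the proof. ∎

### A.5 Proof of Theorem 3.3

*Part 1.* Choose minimizers $u_n$ of $f$ with $\|u_n\|\ge n^2$, and put $f_n=f+\|\cdot-u_n\|/n$. Its unique minimizer is $u_n$. Choose its subgradients within $1/n$ of those of $f$. The Kullback–Leibler divergence between the laws of the first $T$ steps under $f$ and $f_n$ is then at most $T/(2n^2)$.

Let $E$ be the event that $\tau\le T$ and the output has norm at most $A$. On $E$, the suboptimality of the output for $f_n$ is at least $n-A/n$. Hence $\mathbb P_{f_n}(E)\le\alpha$ for large $n$. Pinsker's inequality gives $\mathbb P_f(E)\le\alpha$. Now let $T,A\to\infty$.

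*Part 2.* The martingale $\sum_{s\le t}\eta_s\xi_s$ is bounded in $L^2$. For large $A$, it stays in the open ball of radius $A$ forever with probability at least $1-\delta$. On this event, the runs on $f(x)=(\|x\|-A)_+$ and on the zero function coincide. Apply part 1 to the zero function.

*Part 3.* The hypothesis allows us to choose
$$\frac{1-\gamma}{q-2}<\psi<\gamma-\frac12.$$
The tail sum $T_t=\sum_{s\ge t}\eta_s\xi_s^{(1)}$ of first coordinates is Gaussian, with variance $O(t^{1-2\gamma})$. By a union bound, for large $A$ the event that $|T_t|\le a_t:=At^{-\psi}$ for all $t$ has probability at least $1-\delta$. We work on this event.

Let $\phi(0)=0$ and $\phi'(z)=c\operatorname{sign}(z)\min\{|z|,1\}^{q-1}$. The objective
$$f(x)=\phi(x^{(1)}+3A)+\sum_{i\ge2}|x^{(i)}|$$
is Lipschitz and convex, with growth of order $q$. Put $X_t=x_t^{(1)}+3A$ and $z_t=X_t-T_t$. Then $z_1\ge2a_1$ and $z_{t+1}=z_t-\eta_t\phi'(X_t)$.

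We show by induction that $z_t\ge2a_t$ when $c$ is small. The induction hypothesis gives $0<X_t\le3z_t/2$. For small $c$, the map $z\mapsto z-\eta_t\phi'(3z/2)$ is nondecreasing, so
$$z_{t+1}\ge2a_t-c\eta_t(3a_t)^{q-1}\ge2a_{t+1}.$$
The last inequality holds for all $t$ when $c$ is small, because $a_t-a_{t+1}\ge A\psi(2t)^{-1-\psi}$ and $\gamma+(q-1)\psi\ge1+\psi$.

Thus $X_t>0$ forever. The run is therefore unchanged if $\phi(z)$ is replaced by $\phi(z_+)$. The modified objective has an unbounded solution set, so part 1 applies. ∎

## B Supporting lemmas

**Lemma B.1.** The noise models (a)–(d) satisfy Assumption 1.2 with the stated parameters.

*Proof.* All expectations are conditional on $\mathcal F_{t-1}$. Let $X=\langle v,\xi_t\rangle$, for any $v$. Case (a) follows from $\zeta\le X$.

For $k\ge1$, put $\Phi(x)=\sup_{z\le x}e^{z-k^2z^2/2}$. It suffices to bound $\mathbb E\Phi(X)$. Since $\cosh z\le e^{z^2/2}$ and $e^z/\cosh z=1+\tanh z$,
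$$\Phi(x)\le1+\tanh x\le1+x+x^2/2.$$
The first inequality proves (c), and the second proves (b).

For (d), let $\mu=\mathbb E|X|$; the case $\mu=0$ is immediate. The negative part of $X$ has mean $\mu/2$. By the Paley–Zygmund inequality, the event $E=\{X\le-\mu/4\}$ has probability at least $1/(16\kappa^2)$.

If $k\mu\ge4$, then $\Phi(X)\le e^{-1/2}$ on $E$, while $\Phi\le e^{1/(2k^2)}\le1+k^{-2}$ everywhere. Hence
$$\mathbb E\Phi(X)\le1+k^{-2}-\frac1{48\kappa^2}\le1.$$

If $k\mu<4$, then on $E$,
$$\Phi(X)\le(1+X+X^2/2)\,e^{-k^2\mu^2/32}\le1+X+X^2/2-3k^2\mu^2/256.$$
Here we used $1+x+x^2/2\ge1/2$, and $1-e^{-z}\ge3z/4$ for $0\le z\le1/2$. With $k=27\kappa^2$,
$$\mathbb E\Phi(X)\le1+\frac{\kappa^2\mu^2}2-\frac{3k^2\mu^2}{4096\kappa^2}\le1.\qquad∎$$

**Lemma B.2.** If $\mathcal X=\mathbb R^d$, $Q>0$ and $h\le1/6$, then $\omega\le13h^2\max_I\eta_s/\min_I\eta_s$.

*Proof.* Let $\phi$ be affine with slope $v$. Put $H=\sum|\phi(x_s)|$, and let $D$ be the oscillation of $\phi$ over $x_a,\dots,x_{t+1}$. By (2.1),
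$$D^2\le4h^2\|v\|_{\mathbf Q}^2=4h^2\sum\big(\phi(x_{s+1})-\phi(x_s)\big)^2\le4h^2(D^2+2DH).$$
Thus $D\le9h^2H$. Since $1/|I|\le4h^2$, we get $\max_I|\phi(x_s)|\le H/|I|+D\le13h^2H$. ∎

Under Assumption 2.5 with $\mathcal L=\mathbb R^d$, put $\nu'=\nu^4/M^3$. Conditionally on $\mathcal F_{s-1}$, and with $0/0=0$,
$$\mathbb E[g_sg_s^\top]\succeq\nu^2\mathbf I,\qquad\mathbb E\|g_s\|^2\le M^2,\qquad\mathbb E\big[g_sg_s^\top/\|g_s\|\big]\succeq\nu'\mathbf I.\tag{B.1}$$
The last bound follows from Cauchy–Schwarz: for unit $v$, $\nu^4\le\mathbb E[\langle v,g_s\rangle^2/\|g_s\|]\,\mathbb E\|g_s\|^3$. Call a window *regular* if
$$\mathbf Q\succeq\tfrac12\nu^2V\mathbf I,\qquad Q\le2M^2V,\qquad\sum_{s=a}^{t-1}\eta_{s+1}^2\frac{g_sg_s^\top}{\|g_s\|}\succeq\tfrac12\nu'V\mathbf I.\tag{B.2}$$

**Lemma B.3.** Let $r=\max\{\|z-x_a\|:z\in\{x_s,y_s\},\ s\in I\}$. A regular window satisfies
$$20Kh+6k\sqrt\omega\le C(r+\eta_a)/\sqrt V,$$
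where $C$ depends only on $\sigma,k,\nu,M$.

*Proof.* The first condition in (B.2) gives $K\le C$ and $h\le Cr/\sqrt V$. This finishes the case $k=0$.

If $k>0$, then $\mathcal X=\mathbb R^d$. For affine $\phi$ with slope $v$, we have $\eta_s|\langle v,g_s\rangle|\le|\phi(x_s)|+|\phi(x_{s+1})|$. Since the stepsizes are nonincreasing, the third condition in (B.2) gives
$$2\sum\eta_s|\phi(x_s)|\ge\sum_{s=a}^{t-1}\eta_{s+1}^2|\langle v,g_s\rangle|\ge\tfrac12\nu'V\|v\|.$$
Also $\max_I|\phi(x_s)|\le S^{-1}\sum\eta_s|\phi(x_s)|+2r\|v\|$. Combining these bounds with $V\le\eta_aS$ gives
$$\omega\le\frac{\eta_a}S+\frac{8\eta_ar}{\nu'V}\le\frac{C(r+\eta_a)^2}V.\qquad∎$$
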